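# A SHARP PARAMETER THRESHOLD FOR THE MODIFIED PROJECTED CONJUGATE GRADIENT ALGORITHM ON CONVEX PROBLEMS OF SMALL CURVATURE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified projected Polak–Ribière–Polyak algorithm of Huang, Wan and Deng has a parameter $t\in[0,1)$, and its convergence theorem is the same for every $t$. We show that the possible improvements of that theorem change abruptly at $t=1/2$. Suppose that the line search constants satisfy $\sqrt\delta\le\rho/50$, as in the original experiments. Consider convex functions on Hilbert spaces that have a minimizer and an $L$-Lipschitz gradient with $L\le\delta/2$. If $t\le1/2$, the distance to each minimizer never exceeds its initial value, the iterates converge weakly, and the objective error is $O(1/k)$. If $t>1/2$, then however small $L$ is, the distance from the iterates to the solution set can tend to infinity. The best dimension-free rate exponent then falls from $1$ to a value between $(1-t)\sqrt\delta/4$ and $6\sqrt\delta/\rho$. For $t>1/2$ we also give a strongly convex function of two variables on which the distance to the minimizer temporarily grows by a factor of at least $\exp(3\rho/\sqrt\delta)$.

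2020 *Mathematics subject classification*: primary 90C25; secondary 65K05, 90C60.

*Keywords and phrases*: projected PRP method, Dai–Liao parameter, convex minimization, unbounded iterates, lower bound.

## 1. Introduction

A global convergence theorem that holds throughout a range of parameters gives no guidance on choosing among them. Finer properties, such as the size of the iterates and the rate of convergence, may do so. We study these properties for the problem

$$\min f(x),\quad x\in H, \tag{1.1}$$

where $H$ is $\mathbb R^n$ or a real Hilbert space, with inner product written $a^Tb$, and $f$ is convex with gradient $g$. A conjugate gradient method takes steps $x_{k+1}=x_k+\alpha_kd_k$. We write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Let $P_k$ be the orthogonal projection onto the hyperplane orthogonal to $g_k$. Cheng [5] and An et al. [1] studied projected directions such as

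$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}P_{k+1}d_k, \tag{1.2}$$

for which $g_k^Td_k=-\|g_k\|^2$ whatever the coefficients. Huang, Wan and Deng [12] combined (1.2) with the conjugacy condition of Dai and Liao [6] and the line search of Zhang et al. [17]. Their modified projected Polak–Ribière–Polyak algorithm (MPPRP) uses

$$\beta_{k+1}=\frac{g_{k+1}^T(y_k-ts_k)}{\|g_k\|^2+tg_{k+1}^Td_k},\qquad t\in[0,1), \tag{1.3}$$

whenever $y_k^Td_k\ge0$, which is always the case for convex $f$. They proved that $\liminf\|g_k\|=0$ for each $t\in[0,1)$ if the initial level set is bounded and the gradient is Lipschitz continuous. They tested $t=0,0.2,0.4,0.6$ and $0.8$.

For convex problems with a minimizer $x^*$, one would like to replace the level set assumption by bounds in terms of $\|x_0-x^*\|$. The linear conjugate gradient method decreases $\|x_k-x^*\|$ [11], and steepest descent with backtracking converges without bounded level sets [4].

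Earlier work on nonlinear PRP methods addresses other questions. Li and Zhou [14] strengthened the convergence theory of the three-term method of [17] under the standard Armijo rule. Das Gupta et al. [7] studied worst-case rates with exact line search on strongly convex functions. The convex counterexamples of Baillon [2] for gradient flow, and of Bolte and Pauwels [3] for steepest descent with exact line search, have bounded trajectories. We know of no published lower bound for MPPRP.

We determine exactly which $t$ permit such bounds when $\sqrt\delta\le\rho/50$ and $g$ has Lipschitz constant $L\le\delta/2$. Here $\delta$ and $\rho$ are the line search constants. For convex functions with a minimizer, the results are as follows.

| | $0\le t\le1/2$ | $1/2<t<1$ |
|---|---|---|
| Iterates in Hilbert space | converge weakly | can tend to infinity |
| Worst ratio $\lVert x_k-x^*\rVert/\lVert x_0-x^*\rVert$ in $\mathbb R^n$, $n\ge2$ | $1$ | at least $3^{n-3}$ |
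| The same ratio in $\mathbb R^2$ | $1$ | at least $\exp(3\rho/\sqrt\delta)$ |
| Best exponent $p$ in a dimension-free bound $f(x_k)-f(x^*)\le C\lVert x_0-x^*\rVert^2k^{-p}$ | $1$ | between $(1-t)\sqrt\delta/4$ and $6\sqrt\delta/\rho$ |

The restriction on $L$ is needed only for the positive results, and it can be met by multiplying $f$ by a constant. The examples exist for every $L>0$. In all of them the step lengths are bounded above and away from zero, and the angle between $d_k$ and $-g_k$ is bounded away from $\pi/2$.

Section 2 recalls the algorithm and estimates one iteration. Section 3 proves the positive results, and Section 4 constructs the examples.

## 2. The modified projected PRP algorithm on convex functions

The line search of [12] tests the inequality

$$f(x_k+\alpha d_k)\le f(x_k)-\delta\alpha^2\|d_k\|^2. \tag{2.1}$$

Its first trial step $\alpha_k^{(0)}$ equals

$$t_k=\frac{\varepsilon_0|g_k^Td_k|}{|d_k^T(g(x_k+\varepsilon_0d_k)-g_k)|}$$

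if this number is defined and satisfies (2.1) strictly. Otherwise $\alpha_k^{(0)}=1$.

**Algorithm 2.1** (MPPRP [12], for convex $f$ and with zero tolerance).

*Step 0.* Fix $\varepsilon_0,\rho,\delta\in(0,1)$, $t\in[0,1)$ and $x_0\in H$. Let $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise form $d_k$ by (1.2) and (1.3).

*Step 2.* Let $\alpha_k$ be the largest of the numbers $\alpha_k^{(0)}\rho^i$, $i=0,1,\ldots$, that satisfies (2.1).

*Step 3.* Let $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

We suppose throughout that $g_0\ne0$ and that the following holds.

**Assumption 2.2.** The line search constants satisfy $\sqrt\delta\le\rho/50$.

This covers the values $\delta=10^{-4}$ and $\rho=1/2$ used in [12].

Let $\mathcal F_L$ be the class of convex functions with $L$-Lipschitz gradient. We use the standard inequalities [15, Theorem 2.1.5], whose proofs hold in any Hilbert space:

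$$0\le f(x+s)-f(x)-g(x)^Ts\le\tfrac L2\|s\|^2,\qquad \|y_k\|^2\le Ly_k^Ts_k,\qquad \|g(x)\|^2\le2L(f(x)-\inf f). \tag{2.2}$$

Define

$$u_k=\frac{\|d_k\|}{\|g_k\|},\quad v_k=\frac{\|P_kd_k\|}{\|g_k\|},\quad \eta_k=\frac{y_k^Td_k}{\|g_k\|^2},\quad U=\frac5{4(1-t)\sqrt\delta},\quad \alpha_*=\frac{\rho(1-t)^2}2 .$$

Thus $u_k^2=1+v_k^2$.

**Proposition 2.3.** *Let $f\in\mathcal F_L$ with $L\le\delta/2$. Then $g_k\neq0$ and $\alpha_k^{(0)}=1$ for every $k$, and*

$$\alpha_*\le\alpha_k\le1,\qquad u_k\le U,\qquad \alpha_ku_k\le\delta^{-1/2},\qquad 0\le\eta_k\le L/\delta\le\tfrac12, \tag{2.3}$$

$$\|y_k\|\le L\alpha_ku_k\|g_k\|\le\tfrac1{100}\|g_k\|,\qquad f(x_k)-f(x_{k+1})\ge\tfrac34\alpha_k\|g_k\|^2, \tag{2.4}$$

$$\beta_{k+1}=\frac{g_{k+1}^Ty_k/\|g_k\|^2+t\alpha_k(1-\eta_k)}{1-t+t\eta_k}. \tag{2.5}$$

**Proof.** By (2.2), for $\alpha>0$,

$$\alpha u_k^2\le\frac1{\delta+L/2}\ \Longrightarrow\ (2.1)\ \Longrightarrow\ \alpha u_k^2\le\frac1\delta. \tag{2.6}$$

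If $t_k$ is defined, then $t_ku_k^2\ge1/L>1/\delta$, so it is rejected. Hence $\alpha_k^{(0)}=1$ and $(\alpha_ku_k)^2\le\alpha_ku_k^2\le1/\delta$. Lipschitz continuity and (2.2) now give (2.4) and $0\le\eta_k\le L\alpha_ku_k^2\le L/\delta$. In particular, $g_{k+1}\ne0$.

Formula (2.5) follows from $g_{k+1}^Td_k=-(1-\eta_k)\|g_k\|^2$. It yields

$$u_{k+1}\le1+\frac{|\beta_{k+1}|\,\|d_k\|}{\|g_{k+1}\|}\le1+\frac{L\alpha_ku_k^2+1.02\,\alpha_ku_k}{1-t}\le U,$$

and $u_0=1$. Finally, if $\alpha_k<1$, then $\alpha_k/\rho$ was rejected, so $\alpha_k>\rho/(1.25\,\delta U^2)\ge\alpha_*$. ∎

**Remark 2.4.** The threshold is visible where $f$ is affine. There $y_k=0$, and (2.5) gives

$$v_{k+1}=\frac t{1-t}\,\alpha_kv_k .$$

For $t>1/2$, the part of $d_k$ tangent to the level set therefore grows until the line search starts to backtrack.

## 3. Global convergence

In this section $f\in\mathcal F_L$ with $L\le\delta/2$, and the set $S$ of minimizers is nonempty. We fix any $x^*\in S$ and put $r_k=f(x_k)-f(x^*)$ and $R=\|x_0-x^*\|$. Level sets need not be bounded.

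We first show that for $t\le1/2$ the coefficient (1.3) never exceeds the Fletcher–Reeves coefficient. Gilbert and Nocedal [9] used a comparison of this kind for unprojected methods.

**Lemma 3.1.** *Let $t\le1/2$. Then*

$$b_{k+1}:=\beta_{k+1}\frac{\|g_k\|^2}{\|g_{k+1}\|^2}\le\frac1{1+\eta_k},\qquad \alpha_k\|g_k\|^2+\frac{r_{k+1}}{1+\eta_k}\le r_k. \tag{3.1}$$

*If $t\ge1/4$, then $\beta_{k+1}>0$ for all $k$. If $t<1/4$, then $\alpha_k=1$ and $|\beta_{k+1}|\le1/2$ for all $k$.*

**Proof.** We have $2g_{k+1}^Ty_k=\|g_{k+1}\|^2-\|g_k\|^2+\|y_k\|^2$, and (2.2) gives $\|y_k\|^2\le\eta_k\|g_k\|^2$. Since $2t\alpha_k\le1$, twice the numerator of (2.5) is at most $\|g_{k+1}\|^2/\|g_k\|^2$. Twice the denominator is at least $1+\eta_k$. This proves the first inequality.

By convexity, $r_k-r_{k+1}\ge-g_{k+1}^Ts_k=\alpha_k(1-\eta_k)\|g_k\|^2$. Also

$$r_{k+1}\ge\frac{\|g_{k+1}\|^2}{2L}\ge(1+\eta_k)\alpha_k\|g_k\|^2 .$$

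Multiplying this by $\eta_k/(1+\eta_k)$ and adding the two estimates gives the second inequality.

If $t\ge1/4$, then $LU\le1/40<t(1-\eta_k)$. Since $g_{k+1}^Ty_k\ge g_k^Ty_k\ge-L\alpha_kU\|g_k\|^2$, the numerator of (2.5) is positive.

If $t<1/4$, then (2.4) and (2.5) give $|\beta_{k+1}|\le\frac43(0.0101+\frac14)<\frac12$. Thus $u_k\le2$ implies $v_{k+1}\le1/0.99$, and so $u_{k+1}\le2$. By induction and (2.6), every $\alpha_k$ equals $1$. ∎

The next proof uses an extrapolated sequence, as in analyses of the heavy ball method [8]. Its last step is Opial's argument [16], combined with an averaging device also used by Jang and Ryu [13].

**Theorem 3.2.** *Suppose that Assumption 2.2 holds, that $f\in\mathcal F_L$ has a minimizer, and that $L\le\delta/2$. If $t\le1/2$, then*

$$\|x_k-x^*\|\le R,\qquad r_k\le\frac{11R^2}{\rho k}\qquad(k\ge1),$$

*and $x_k$ converges weakly to a minimizer.*

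**Proof.** Write (1.2) as $d_{k+1}=\beta_{k+1}d_k-\gamma_{k+1}g_{k+1}$. By (3.1),

$$\gamma_{k+1}=1-b_{k+1}(1-\eta_k)\ge0 .$$

Put $\gamma_0=1$. Fix $N$, and define

$$m_N=0,\qquad m_k=\alpha_k+\beta_{k+1}m_{k+1}\quad(0\le k<N).$$

Lemma 3.1 gives $m_k\ge0$ if $t\ge1/4$, and $0\le m_k\le2$ if $t<1/4$. Moreover,

$$m_k\|g_k\|^2=\alpha_k\|g_k\|^2+b_{k+1}m_{k+1}\|g_{k+1}\|^2,$$

so backward induction with (3.1) shows that $m_k\|g_k\|^2\le r_k$.

Let $z_{-1}=x_0$ and $z_k=x_k+m_kd_k$. The two recurrences and convexity give

$$z_{k-1}=z_k+m_k\gamma_kg_k,\qquad g_k^T(z_k-x^*)\ge r_k-m_k\|g_k\|^2\ge0 .$$

Consequently

$$\|z_k-x^*\|\le\|z_{k-1}-x^*\|. \tag{3.2}$$

Since $z_N=x_N$, this proves $\|x_N-x^*\|\le R$. Hence $r_k\le R\|g_k\|$. With $\alpha_*\ge\rho/8$, (2.4) gives $1/r_{k+1}-1/r_k\ge3\rho/(32R^2)$, and the rate follows.

The sequence $x_k$ is bounded, and all its weak cluster points lie in $S$. To show that there is only one, let $N\to\infty$. Each sum $m_k=\sum_{i=k}^{N-1}\alpha_i\beta_{k+1}\cdots\beta_i$ converges, being either increasing and bounded or dominated by a geometric series. The limiting sequence $z_k$ satisfies (3.2) for every $x^*\in S$.

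Let $x'$ and $x''$ be weak cluster points of $x_k$, and put $e=x'-x''$. Both $\|z_k-x'\|$ and $\|z_k-x''\|$ converge, so $e^Tz_k$ converges. We claim that $e^Tx_k$ converges too.

If $t<1/4$, this holds because $\|z_k-x_k\|\le2U\|g_k\|\to0$. If $t\ge1/4$, then

$$x_{k+1}=(1-\lambda_k)x_k+\lambda_kz_k,\qquad \lambda_k=\alpha_k/m_k\in(0,1].$$

When $\sum\lambda_k=\infty$, the sequence $e^Tx_k$ tends to $\lim e^Tz_k$. Otherwise its increments are summable. This proves the claim, so $e^Tx'=e^Tx''$ and $x'=x''$. ∎

For larger $t$, a much weaker rate survives.

**Theorem 3.3.** *Suppose that Assumption 2.2 holds, that $f\in\mathcal F_L$ has a minimizer, and that $L\le\delta/2$. For every $t\in[0,1)$ there is $C=C(t,\delta,\rho)$ such that*

$$r_k\le CR^2k^{-(1-t)\sqrt\delta/4}\qquad(k\ge1).$$

**Proof.** Let $c=3/(4U)$ and $D_k=R+\sum_{i<k}\|s_i\|$. Then $r_k\le D_k\|g_k\|$, and (2.4) gives

$$r_{k+1}\le r_k-c\|g_k\|\|s_k\|\le r_k\Bigl(1-c\frac{\|s_k\|}{D_k}\Bigr)\le r_k\Bigl(\frac{D_{k+1}}{D_k}\Bigr)^{-c}.$$

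With $q_k=r_k/r_0$, this yields $D_k\le Rq_k^{-1/c}$. Using (2.4) again,

$$q_k-q_{k+1}\ge Aq_k^{2+2/c},\qquad A=\frac{3\alpha_*r_0}{4R^2}.$$

By convexity of $q\mapsto q^{-1-2/c}$, the quantity $q_k^{-1-2/c}$ increases by at least $A$ at each step. Since $c/(2+c)\ge p:=(1-t)\sqrt\delta/4$, we obtain

$$r_k\le r_0(1+Ak)^{-p}\le r_0^{1-p}\Bigl(\frac{4R^2}{3\alpha_*k}\Bigr)^p .$$

It remains to use $r_0\le LR^2/2$. ∎

## 4. Lower bounds

From now on $1/2<t<1$. Put

$$\tau=\frac t{1-t}>1,\qquad V=\frac{0.99\,\rho}{\sqrt\delta}>49 .$$

Let $\omega_k$ be the angle between $g_k$ and $g_{k+1}$. Under the hypotheses of Proposition 2.3 it is acute, and $\sin\omega_k\le L/\sqrt\delta\le1/100$.

We first make Remark 2.4 quantitative.

**Lemma 4.1.** *There is $L_0=L_0(t,\delta,\rho)\in(0,\delta/2]$ with the following property. If $f\in\mathcal F_L$ and $L\le L_0$, then $\beta_{k+1}\ge\alpha_k$ for all $k$. If also*

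$$\|P_{k+1}d_k\|\ge\|P_kd_k\|\cos\omega_k, \tag{4.1}$$

*then $v_{k+1}\ge\min\{\sqrt\tau\,v_k,V\}$.*

**Proof.** The implied constants in this proof depend only on $t,\delta,\rho$. Proposition 2.3 gives $\beta_{k+1}=(\tau+O(L))\alpha_k$. This proves the first assertion and shows that

$$v_{k+1}=(\tau+O(L))\,\alpha_k\frac{\|P_{k+1}d_k\|}{\|g_k\|}.$$

Since $\alpha_ku_k\le\delta^{-1/2}$ and $v_0=0$, it follows that

$$v_k\le(\tau+O(L))\delta^{-1/2}\quad\text{for all }k. \tag{4.2}$$

Under (4.1) we also have $v_{k+1}\ge(\tau-O(L))\alpha_kv_k$, which settles the case $\alpha_k=1$.

Suppose that $\alpha_k<1$, and put $\delta'=\delta+L/2$. Both $1$ and $\alpha_k/\rho$ were rejected. By (2.6), $u_k^2>1/\delta'$ and $\alpha_ku_k^2>\rho/\delta'$, so $\alpha_kv_k^2>\rho(1-\delta')/\delta'$. Together with (4.2), this gives

$$v_{k+1}\ge(1-\delta)\rho/\sqrt\delta-O(L),$$

which exceeds $V$ for small $L$. ∎

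The algorithm starts with $v_0=0$, but a slight turn of the gradient is enough to start the growth.

**Lemma 4.2.** *Let $H=\mathbb R^2$, let $J$ be the anticlockwise rotation by $\pi/2$, and let $f\in\mathcal F_L$ with $L\le L_0$. Suppose that $\omega_0\ge cL$ for some $c>0$. As long as the gradients have never turned clockwise, the following hold.*

*(i) $d_k=-g_k+v_kJg_k$.*

*(ii) $v_k\ge V$ except during the first $O(\log(1/L))$ iterations, in which the gradient turns through a total angle $O(L\log(1/L))$.*

*The implied constants depend only on $t,\delta,\rho,c$.*

**Proof.** If (i) holds at iteration $k$ and the next turn is not clockwise, then

$$P_{k+1}d_k=\|g_k\|(v_k\cos\omega_k+\sin\omega_k)\frac{Jg_{k+1}}{\|g_{k+1}\|}.$$

Thus (i) persists and (4.1) holds. Since $\alpha_0=1$, we have $v_1\ge(\sin\omega_0)/1.01$. Part (ii) now follows from Lemma 4.1 and $\omega_k=O(L)$. ∎

### 4.1. An example in two variables

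**Theorem 4.3.** *Suppose that Assumption 2.2 holds and $1/2<t<1$. For every $L>0$ there is a strongly convex $f\in\mathcal F_L$ on $\mathbb R^2$, with minimizer $0$, such that the iterates from $x_0=(1,0)$ satisfy*

$$\sup_k\|x_k\|\ge\exp(3\rho/\sqrt\delta).$$

**Proof.** We may decrease $L$, since this shrinks $\mathcal F_L$. For $M>0$ and $a_+=\max\{a,0\}$, let

$$f(x)=\frac L{4\pi}\int_0^{2\pi}e^{-M\theta}\bigl(x^{(1)}\sin\theta-x^{(2)}\cos\theta\bigr)_+^2\,d\theta .$$

Then $f\in\mathcal F_L$ and $f\ge f(0)=0$. Away from the origin its Hessian is at least $(L/4)e^{-2\pi M}I$, so $f$ is strongly convex.

Use polar coordinates $(r,\phi)$, with unit vectors $e_r,e_\phi$. For $0\le\phi\le\pi$, the integrand is supported on $\phi\le\theta\le\phi+\pi$. Hence, for a constant $c_M>0$,

$$f=c_MLr^2e^{-M\phi},\qquad g=c_MLre^{-M\phi}(2e_r-Me_\phi).$$

In this half-plane the gradient turns through the same angle as $x$, and

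$$-g+vJg=c_MLre^{-M\phi}\bigl((Mv-2)e_r+(M+2v)e_\phi\bigr). \tag{4.3}$$

Fix $M$ and take $L$ small. The coefficient of $e_\phi$ in (4.3) is positive for $v\ge0$. By induction, Lemma 4.2(i) applies while $\phi_k<\pi$. By (2.3) and (4.3), each such step increases $\phi$ by at least a constant multiple of $L$. Thus Lemma 4.2(ii) applies too, and there is a first index $N$ with $\phi_N\ge\pi$.

Along the segment $x_k+\lambda d_k$,

$$\frac{d\log r}{d\phi}=\frac{(x_k+\lambda d_k)^Td_k}{(Jx_k)^Td_k}\ge\frac{Mv_k-2}{M+2v_k}.$$

The last expression increases with $v_k$ and is at least $-2/M$. By Lemma 4.2(ii), for $M>2/V$,

$$\log\|x_N\|\ge\pi\,\frac{MV-2}{M+2V}-O(L\log(1/L)).$$

Since $\pi V>3\rho/\sqrt\delta$, it suffices to choose $M$ large and then $L$ small. ∎

**Remark 4.4.** This function satisfies both assumptions of [12]. With the parameters used there and $t=0.6$ or $0.8$, the distance to the minimizer grows by more than $10^{65}$. With $t=0$, $0.2$ or $0.4$, it never exceeds its initial value on the same function, by Theorem 3.2. The function is necessarily very ill-conditioned, and the statement concerns exact arithmetic.

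### 4.2. Unbounded iterates and slow convergence

We now prove the main lower bound. Smoothing a maximum of adaptively chosen linear functions is a standard technique; see Guzmán and Nemirovski [10]. Here each new linear function is tilted toward the current tangential direction. The iterates then travel geometrically increasing distances along almost level sets.

**Theorem 4.5.** *Suppose that Assumption 2.2 holds, $1/2<t<1$ and $L>0$. There is a constant $c=c(t,\delta,\rho,L)>0$ for which the following hold.*

*(a) There are $x_0\in\ell^2\setminus\{0\}$ and $f\in\mathcal F_L$ on $\ell^2$, with $\min f=f(0)=0$ and solution set $S$, such that $\operatorname{dist}(x_k,S)\to\infty$ and*

$$f(x_k)\ge c\|x_0\|^2k^{-6\sqrt\delta/\rho}\qquad(k\ge1). \tag{4.4}$$

*(b) For each $n\ge2$ there are $x_0\in\mathbb R^n\setminus\{0\}$ and $f\in\mathcal F_L$ on $\mathbb R^n$, with bounded level sets and $\min f=f(0)=0$, such that (4.4) holds for $1\le k\le c\,12^n$ and*

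$$\sup_k\operatorname{dist}(x_k,S)\ge3^{n-3}\|x_0\| .$$

**Proof.** We first fix a sufficiently small $L\le L_0$, and then a sufficiently large number $\Lambda$. Implied constants may depend on $t,\delta,\rho,L$, but not on $\Lambda$ or on the index $j$ below.

*Step 1: the phases.* For a compact convex set $K$, let

$$f_K(x)=\max_{p\in K}\Bigl\{p^Tx-\frac{\|p\|^2}{2L}\Bigr\}.$$

Its gradient is the projection of $Lx$ onto $K$, so $f_K\in\mathcal F_L$.

Let $e_0,e_1,\ldots$ be the standard basis of $\ell^2$, and let $E_j=\operatorname{span}\{e_0,\ldots,e_j\}$. We shall choose unit vectors $\nu_j\in E_j$ with $\nu_j^T\nu_{j+1}=0$, starting with $\nu_0=e_0$ and $\nu_1=e_1$. Put

$$a_j=4^{-j}\nu_j,\qquad h_j=f_{[a_j,a_{j+1}]},\qquad \psi_j(x)=(a_{j+1}-a_j)^Tx .$$

The gradient of $h_j$ equals $a_j$ where $\psi_j\le-16^{-j}/L$, and equals $a_{j+1}$ where $\psi_j\ge16^{-j-1}/L$. In between, it moves affinely along $[a_j,a_{j+1}]$ as $\psi_j$ increases.

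Start from $x_0=\Lambda(e_0+4e_1)+e_0/L$, with $k_0=0$. *Phase $j$* begins at iteration $k_j$ and uses the objective $h_j$. It ends at the first index $k_{j+1}$ at which $g_k=a_{j+1}$ and $\nu_j^Tx_k\le0$. The direction is carried over to the next phase.

We shall check that the gradient at the current point is unchanged when the objective is switched. Proposition 2.3 and Lemma 4.1 then remain valid, because they were proved one iteration at a time. In particular, in phase $j$,

$$\alpha_*4^{-j}/\sqrt{17}\le\|s_k\|\le\|d_k\|\le4^{-j}U. \tag{4.5}$$

Write $X_j=x_{k_j}$, $F_j=a_j^TX_j$ and $\vartheta=V/(V+14)>7/9$. We prove the following statements for $j\ge1$ by induction.

- **(A)** $X_j\in E_j$. At $k=k_j$ we have $g_k=a_j$ and $d_k=4^{-j}(v_k\sigma_j-\nu_j)$, where $v_k\ge V$ and $\sigma_j\in E_j$ is a unit vector orthogonal to $\nu_j$.
- **(B)** $\sigma_j^TX_j\ge0$. For $i<j$, we have $\nu_i^TX_j\le0$ and $0\le-\nu_i^T\nu_j\le-\frac12\nu_i^T\sigma_j$.
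- **(C)** $F_j\ge\vartheta F_{j-1}$ and $\|X_j\|\le8\cdot4^jF_j$.

Note that $F_0=\Lambda+1/L$ and $\|X_0\|\le8F_0$. By (C), $F_j\ge(7/9)^j\Lambda$. Thus any term $O(4^{-j})$ is an arbitrarily small fraction of $F_j$, uniformly in $j$, when $\Lambda$ is large.

Steps 2–4 give the inductive step, and Step 5 treats phase $0$.

*Step 2: the directions.* Assume (A)–(C) up to some $j\ge1$. Define

$$\nu_{j+1}=\tfrac13(\sigma_j+\sqrt8\,e_{j+1}),\qquad w=\tfrac13(\sqrt8\,\sigma_j-e_{j+1}). \tag{4.6}$$

The vectors $\nu_j,\nu_{j+1},w$ are orthonormal, and $\sigma_j=\frac13(\nu_{j+1}+\sqrt8\,w)$. By (B) and (C),

$$0\le a_{j+1}^TX_j\le\tfrac23F_j. \tag{4.7}$$

Hence $\psi_j(X_j)\le-F_j/3$, and $\nabla h_j(X_j)=a_j$ as required.

Put $N(\phi)=\nu_j\cos\phi+\nu_{j+1}\sin\phi$, and let $N'$ be its derivative. During the phase, $g_k=\|g_k\|N(\phi_k)$ with $0\le\phi_k\le\pi/2$. We claim that $\phi_k$ is nondecreasing and that

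$$d_k=\|g_k\|\bigl(v_kW_k-N(\phi_k)\bigr),\qquad W_k=\frac{w+\xi_kN'(\phi_k)}{\sqrt{1+\xi_k^2}},\qquad v_k\ge V,\quad \tfrac13\le\xi_k\le\tfrac25. \tag{4.8}$$

Initially this holds with $\phi_k=0$ and $\xi_k=8^{-1/2}$. Suppose that it holds up to iteration $k$. We have

$$4^j\psi_j(N'(\phi))=\tfrac14\cos\phi+\sin\phi\ge\tfrac14,\qquad 4^j\psi_j(N(\phi))=\tfrac14\sin\phi-\cos\phi\le\tfrac14. \tag{4.9}$$

Also $\xi_k/\sqrt{1+\xi_k^2}\ge0.31$ and $(0.31v_k-1)/4\ge u_k/15$. Therefore

$$\psi_j(x_{k+1})-\psi_j(x_k)\ge4^{-j}\|s_k\|/15. \tag{4.10}$$

It follows that $\phi_{k+1}=\phi_k+\omega_k$. Since $\beta_{k+1}>0$, projecting $d_k$ shows that $d_{k+1}$ has the form in (4.8), with

$$\xi_{k+1}=\xi_k\cos\omega_k+\frac{\sqrt{1+\xi_k^2}}{v_k}\sin\omega_k .$$

The projection preserves the $w$-component, and $\xi_{k+1}\ge\xi_k\cos\omega_k$. So (4.1) holds, and $v_{k+1}\ge V$.

The angles $\omega_i$ so far in this phase sum to at most $\pi/2$, and each is less than $0.011$. The product of their cosines therefore exceeds $0.99$, and

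$$\frac13<\frac{0.99}{\sqrt8}\le\xi_{k+1}\le\frac1{\sqrt8}+\frac{1.08}{49}\cdot\frac\pi2<\frac25 .$$

This proves the claim.

By (4.5) and (4.10), the gradient reaches $a_{j+1}$ after finitely many steps. From then on $\xi_k$ has a constant value $\xi$, and

$$W_k=\sigma_{j+1}:=\frac{w-\xi\nu_j}{\sqrt{1+\xi^2}},\qquad \nu_j^T\sigma_{j+1}\le-0.31. \tag{4.11}$$

Each further step decreases $\nu_j^Tx_k$ by an amount bounded away from zero. So the phase ends, and (A) holds for $j+1$.

*Step 3: the earlier linear functions.* Fix $i<j$, and put $z=-\nu_i$ and $A=z^T\sigma_j$. By (B) and (4.6),

$$0\le z^T\nu_j\le A/2,\qquad z^T\nu_{j+1}=A/3,\qquad z^Tw=\sqrt8A/3 .$$

Hence $z^TN(\phi_k)\le A$ and $z^TN'(\phi_k)\ge-A/2$. It follows that

$$z^TW_k\ge\frac{\sqrt8/3-1/5}{\sqrt{1+4/25}}\,A\ge\frac23A .$$

Thus $z^Td_k\ge0$ throughout the phase, so

$$a_i^Tx\le0\quad\text{for }i<j,\ x\in[x_k,x_k+d_k],\ k_j\le k<k_{j+1}. \tag{4.12}$$

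Also $0\le z^T\nu_{j+1}=A/3\le\frac12z^T\sigma_{j+1}$. This gives the conditions on $\nu_i$ in (B) for $j+1$ when $i<j$. For $i=j$, they follow from $\nu_j^T\nu_{j+1}=0$, (4.11) and the rule that ends the phase.

Finally, $w^TX_j\ge0$ and $w^Td_k>0$, so $w^TX_{j+1}\ge0$. Since $\nu_j^TX_{j+1}\le0$, (4.11) gives $\sigma_{j+1}^TX_{j+1}\ge0$. This proves (B) for $j+1$.

*Step 4: values and distances.* Divide the phase into three consecutive parts, according as $g_k$ equals $a_j$, lies strictly between $a_j$ and $a_{j+1}$, or equals $a_{j+1}$. Let $F$ be the value of $a_j^Tx$ at the end of the first part.

By (4.5) and (4.10), the middle part has length $O(4^{-j})$, and $\psi_j=O(16^{-j})$ on it. At both of its ends, therefore, $a_j^Tx$ and $a_{j+1}^Tx$ equal $F+O(16^{-j})$.

In the first part,

$$a_j^Td_k=-16^{-j},\qquad a_{j+1}^Td_k=16^{-j}v_k/12 .$$

So $a_j^Tx$ decreases, while $a_j^Tx+(12/V)a_{j+1}^Tx$ does not. With (4.7), this gives

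$$\frac V{V+12}F_j-O(16^{-j})\le F\le F_j .$$

Each step increases $\psi_j$ by at least $4^{-j}\|s_k\|/12$, and $\psi_j(X_j)\ge-F_j$. Hence this part has length at most $12\cdot4^jF_j+O(4^{-j})$.

In the last part, (4.11) gives

$$a_{j+1}^Td_k=-16^{-j-1},\qquad a_j^Td_k\le-1.24\,v_k16^{-j-1}\le-u_k16^{-j-1}.$$

So $a_{j+1}^Tx-a_j^Tx/V$ does not decrease, and each step lowers $a_j^Tx$ by at least $4^{-j-1}\|s_k\|$. At the end, $a_j^Tx=O(16^{-j})$. Hence this part has length at most $4^{j+1}F_j+O(4^{-j})$, and $F_{j+1}\ge(1-1/V)F-O(16^{-j})$.

Combining these estimates,

$$F_{j+1}\ge\frac{V-1}{V+12}F_j-O(16^{-j}),\qquad \|x\|\le24\cdot4^jF_j+O(4^{-j}) \tag{4.13}$$

for every $x\in[x_k,x_k+d_k]$ in the phase. Since $(V-1)/(V+12)>\vartheta$ and $32\vartheta>24$, (C) holds for $j+1$.

*Step 5: phase $0$.* This phase takes place in the plane $E_1$. We have $\psi_0(x_0)=-1/L$, so $g_0=e_0$. Then $x_1=x_0-e_0$, and the gradient turns anticlockwise with $\tan\omega_0\ge4L/17$.

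Apply Lemma 4.2. The direction is $\|g_k\|(v_kN'(\phi_k)-N(\phi_k))$, with $N$ defined as above for $j=0$. By (4.9), it increases $\psi_0$ whenever $\phi_k\le\pi/4$, and it satisfies (4.10) whenever $v_k\ge V$. For small $L$, Lemma 4.2(ii) shows that $v_k$ reaches $V$ before $\phi_k$ reaches $\pi/4$.

The gradient therefore never turns clockwise, and it reaches $a_1$ after a path of length $O(1)$. The last part of the phase is as in Step 4, with $\sigma_1=-e_0$ and $F=F_0-1$. This proves (4.13) for $j=0$, and (A)–(C) for $j=1$. The induction is complete.

*Step 6: a single objective function.* Let $K$ be the closed convex hull of $0,a_0,a_1,\ldots$, and let $f=f_K$. Then

$$\min f=f(0)=0,\qquad S=\{x:a_i^Tx\le0\text{ for all }i\}.$$

Take $x\in[x_k,x_k+d_k]$ in phase $j$, and let $p=\nabla h_j(x)$. By (4.5) and the decrease of $h_j$ along the iterates,

$$p^Tx\ge h_j(x)\ge h_j(X_{j+1})-O(16^{-j})\ge\tfrac79F_j-O(16^{-j}).$$

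For $i<j$ we have $a_i^Tx\le0$, by (4.12). For $i\ge j+2$, (4.6) and $x\in E_{j+1}$ give $\nu_i^Tx\le\|x\|/3$. Then (4.13) gives $a_i^Tx\le F_j/2+O(16^{-j})$. Thus, if $a=0$ or $a=a_i$ with $i\notin\{j,j+1\}$,

$$(Lx-p)^T(a-p)\le L\bigl(\tfrac12-\tfrac79\bigr)F_j+O(4^{-j})<0 .$$

For $a=a_j$ and $a=a_{j+1}$ the left-hand side is nonpositive by the definition of $p$. Hence $p$ is the projection of $Lx$ onto $K$, and $f$ and $h_j$ have the same value and gradient at $x$.

By Proposition 2.3, backtracking starts from $1$ for both functions. All its trial points therefore lie on $[x_k,x_k+d_k]$. It follows that Algorithm 2.1, applied to $f$, generates exactly the sequence constructed above.

*Step 7: the estimates.* In phase $j$ we have $f(x_k)\ge F_j/2\ge\vartheta^j\Lambda/2$ and $\|g_k\|\le4^{-j}$. By convexity,

$$\operatorname{dist}(x_k,S)\ge\frac{f(x_k)}{\|g_k\|}\ge\frac\Lambda2(4\vartheta)^j\longrightarrow\infty .$$

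The last part of phase $j$ lowers $a_j^Tx$ by at least $F_j/2$, and each step lowers it by $O(16^{-j})$. So there is $c_1>0$ with $k_j\ge c_1(16\vartheta)^j$ for all $j\ge1$. Consequently $f(x_k)\ge c_2k^{-q}$ for $k\geq1$, where $c_2>0$ and

$$q=\frac{\log(1/\vartheta)}{\log(16\vartheta)}\le\frac{14}{V\log(112/9)}<\frac{6\sqrt\delta}\rho .$$

This proves (a).

For (b), work in $E_{n-1}$ with $K=\operatorname{conv}\{0,a_0,\ldots,a_{n-1}\}$. By Step 6, the iterates and values are unchanged up to index $k_{n-1}\ge c_112^{n-1}$. Since $4\vartheta>3$,

$$\operatorname{dist}(X_{n-1},S)\ge\nu_{n-1}^TX_{n-1}=4^{n-1}F_{n-1}\ge3^{n-1}F_0\ge3^{n-3}\|x_0\| .$$

To make the level sets bounded, add $\frac L2(\|x\|-B)_+^2$, with $B$ so large that this term vanishes near all the segments used so far. This can only shrink $S$. It at most doubles the Lipschitz constant, which we allow for by halving $L$ at the outset. ∎

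**Remark 4.6.** For fixed $t>1/2$ and $\rho$, Theorems 3.3 and 4.5 show that the best dimension-free rate exponent on $\mathcal F_L$, $L\le\delta/2$, has exact order $\sqrt\delta$. Dimension $O(\log k)$ suffices for the lower bound at iteration $k$. With the parameters of [12], the exponent is at most $0.12$.

For $t\le1/2$, the exponent $1$ cannot be improved. In one variable the algorithm is the gradient method with unit step. Take $f=f_{[-G,G]}$ with $G=R/(2k)$, $x_0=R$ and $k\ge1/L$. Then $x_k=R/2$ and $f(x_k)\ge R^2/(8k)$.

**Remark 4.7.** Replacing $f$ by $\lambda^2f(\cdot/\lambda)$ and $x_0$ by $\lambda x_0$ preserves $L$ and multiplies all iterates and gradients by $\lambda$. A positive stopping tolerance therefore does not exclude the examples of Theorems 4.3 and 4.5(b).

## 5. Conclusion

For $\sqrt\delta\le\rho/50$ and convex objectives with a minimizer and $L\le\delta/2$, the iterates of MPPRP are always bounded in Hilbert space if and only if $t\le1/2$. In that range, the theorem of [12] improves to weak convergence of the whole sequence with an $O(1/k)$ objective error, and no level set assumption is needed. For $t>1/2$ both improvements fail for every Lipschitz constant, and for $L\le\delta/2$ the best dimension-free exponent has order $\sqrt\delta$. We have not determined the constant in this exponent, or the worst-case behaviour for $t\le1/2$ when $L>\delta/2$.

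## References

[1] X.-M. An, D.-H. Li and Y. Xiao, "Sufficient descent directions in unconstrained optimization", *Comput. Optim. Appl.* **48** (2011) 515–532.

[2] J.-B. Baillon, "Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$", *J. Funct. Anal.* **28** (1978) 369–376.

[3] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization", *Math. Program.* **195** (2022) 553–603.

[4] R. Burachik, L. M. Graña Drummond, A. N. Iusem and B. F. Svaiter, "Full convergence of the steepest descent method with inexact line searches", *Optimization* **32** (1995) 137–146.

[5] W. Cheng, "A two-term PRP-based descent method", *Numer. Funct. Anal. Optim.* **28** (2007) 1217–1230.

[6] Y.-H. Dai and L.-Z. Liao, "New conjugacy conditions and related nonlinear conjugate gradient methods", *Appl. Math. Optim.* **43** (2001) 87–101.

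[7] S. Das Gupta, R. M. Freund, X. A. Sun and A. Taylor, "Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses", arXiv:2301.01530.

[8] E. Ghadimi, H. R. Feyzmahdavian and M. Johansson, "Global convergence of the heavy-ball method for convex optimization", *Proc. European Control Conference* (2015) 310–315.

[9] J. C. Gilbert and J. Nocedal, "Global convergence properties of conjugate gradient methods for optimization", *SIAM J. Optim.* **2** (1992) 21–42.

[10] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization", *J. Complexity* **31** (2015) 1–14.

[11] M. R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems", *J. Res. Natl. Bur. Stand.* **49** (1952) 409–436.

[12] S. Huang, Z. Wan and S. Deng, "A modified projected conjugate gradient algorithm for unconstrained optimization problems", *ANZIAM J.* **54** (2013) 143–152.

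[13] U. Jang and E. K. Ryu, "Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof", arXiv:2510.23513.

[14] L. Li and W. Zhou, "On the convergence properties of the modified Polak–Ribière–Polyak method with the standard Armijo line search", *ANZIAM J.* **55** (2014) E79–E89.

[15] Yu. Nesterov, *Introductory lectures on convex optimization* (Kluwer, Boston, 2004).

[16] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings", *Bull. Amer. Math. Soc.* **73** (1967) 591–597.

[17] L. Zhang, W. Zhou and D.-H. Li, "A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence", *IMA J. Numer. Anal.* **26** (2006) 629–640.
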